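# Following the golden chain

Claude

*Autonomous unpublished manuscript*

> And fast by, hanging in a golden chain, / This pendent world.
> J. Milton, *Paradise Lost.*

Bickel and Ritov (2004) account for the consistency of boosting by comparing two sequences. The *golden chain* $\bar\vartheta_m$ is obtained by greedy minimization of the population risk. The *sample chain* $\hat\vartheta_{m,n}$ is obtained in the same way from the empirical risk. Their Theorem 1.1 assumes, among other things, that the golden chain converges to a minimizer $\vartheta_\infty$, and concludes that $\hat\vartheta_{m_n,n}\to\vartheta_\infty$ in probability for some sequence $m_n$. The proof compares the two chains for each fixed $m$, by induction. It needs each greedy step to be unique, and it provides neither $m_n$ nor a rate. Jiang (2004) has a related argument for AdaBoost.

Most later work compares risks instead of chains. This has led to general consistency theorems and explicit stopping times; see Zhang and Yu (2005), Bickel, Ritov and Zakai (2006), Bartlett and Traskin (2007) and Telgarsky (2013). Such results do not say which function is being estimated at a given stage, or how accurately.

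Less is known about the chain itself. Bühlmann (2006) compares least squares boosting with a population recursion that borrows the choices made by the sample, and his bound grows geometrically in $m$. Limits under vanishing steps are described by Efron et al. (2004) and Hastie et al. (2007) for finitely many predictors, and by Rosset, Zhu and Hastie (2004) under a monotonicity condition. Closest to our aim are Dombry and Duchamps (2024a, b), who construct such a limit and prove that it converges as $n\to\infty$. They replace the greedy choice by a randomized softmax choice, which removes its discontinuity.

We keep the greedy choice and ask three questions:

(i) Is there a golden chain to follow when the greedy step is not unique?

(ii) How closely does the sample follow it, and can another estimator do better?

(iii) For how long can it be followed?

Our answers are for i.i.d. data, bounded base functions, and a class of smooth losses that includes the exponential, logistic and squared losses. Steps are capped at a small $\varepsilon$, as in Zhang and Yu (2005), and we call $m\varepsilon$ the time.

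For (i), all golden chains converge to a single curve as $\varepsilon\to0$, however ties are broken.

For (ii), we bound $\max_{m\varepsilon\le T}\|\hat\vartheta_{m,n}-\bar\vartheta_m\|_{L_2(P)}$ in finite samples. No uniqueness, compactness or convergence of the golden chain is assumed. For fixed $T$ and $\varepsilon\le1/n$, the bound has order $n^{-(d+1)/(4d+2)}$ for classifiers of VC dimension $d$, and order $n^{-1/3}$ for stumps. Under a two-sided entropy condition, no estimator has a better rate. We know of no earlier bound of this kind for greedy selection from a general base class. It yields the conclusion of Bickel and Ritov almost surely, with explicit $m_n$, and it transfers rates of convergence from the golden chain to the sample.

For (iii), take a VC class and the metric of convergence in probability. Uniformly in the distribution, the chain can be followed until time $c\log n$ for the exponential and logistic losses, and until any time $o(\sqrt n)$ for the squared loss. There is a VC class for which no estimator improves on either order.

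The cap restricts the algorithm, but it cannot be avoided. With unrestricted line search, even the first link of the golden chain cannot be estimated uniformly (Theorem 3.3).

Several ideas are borrowed. Freund, Grigas and Mazumder (2017) view least squares boosting as subgradient descent in the residual, and subgradient flows are contractions (Brézis, 1973). For other losses we differentiate a Bregman divergence along two paths, as in Dafermos (1979); compare the uniqueness argument of Mielke and Theil (2004). The localization is that of Bartlett, Bousquet and Mendelson (2005). The exponent for VC classes appears in Blanchard, Lugosi and Vayatis (2003) for penalized risk minimization.

## 1 Consistency along the whole chain

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P$ and empirical measure $P_n$. Write $\|\cdot\|$ for the $L_2(P)$ norm. The metric $\rho(F,G)=\|\min(|F-G|,1)\|$ metrizes convergence in probability. We assume:

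**B1:** $\mathcal H=-\mathcal H$ is a countable class of measurable functions of $x$ with $|h|\le1$.

**B2:** The loss $\ell(y,u)\ge0$ is three times continuously differentiable in $u$. For some $A\ge1$, $\kappa\ge0$ and all $y,u$,
$$\ell(y,0)\le A,\quad|\ell'(y,0)|\le A,\quad A^{-1}\le\ell''(y,0)\le A,\quad|\ell'''(y,u)|\le\kappa\,\ell''(y,u).$$

Countability serves only for measurability. B2 implies
$$A^{-1}e^{-\kappa|u|}\le\ell''(y,u)\le Ae^{\kappa|u|}.\tag1$$
In boosting, $y=\pm1$ and $\ell(y,u)=W(yu)$. Then B2 holds with $\kappa=1$ for $W(t)=e^{-t}$ and $W(t)=\log(1+e^{-t})$, and with $\kappa=0$ for $W(t)=(1-t)^2$.

We abbreviate the function $(x,y)\mapsto\ell(y,F(x))$ to $\ell(F)$, and do the same for derivatives. Put $K(F)=P\ell(F)$ and
$$\Pi(F)=\{F+\lambda h:\ |\lambda|\le\varepsilon,\ h\in\mathcal H\}.$$
A *chain with cap $\varepsilon$* for a probability measure $\mu$ starts at $\vartheta_0=0$ and satisfies:

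(i) $\vartheta_{m+1}\in\Pi(\vartheta_m)$.

(ii) $\mu\ell(\vartheta_{m+1})\le\inf_{\vartheta\in\Pi(\vartheta_m)}\mu\ell(\vartheta)+\varepsilon^2$.

The tolerance $\varepsilon^2$ ensures that chains exist. A chain is *exact* if it attains every infimum. Any chain for $P$ is a golden chain $\bar\vartheta_m$, and any chain for $P_n$ is a sample chain $\hat\vartheta_{m,n}$.

Let $\mathcal C$ be the convex hull of $\mathcal H$. With independent random signs $\sigma_i$, put
$$\varphi_n(r)=E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\sigma_ig(X_i)\Big|:\ g\in\mathcal C,\ \|g\|\le r\Big\}.$$
Let $r_n$ be the smallest $r\ge n^{-1/2}$ with $\varphi_n(r)\le r^2$. Since $\varphi_n(r)/r$ is non-increasing, $\varphi_n(s)\le sr$ whenever $s\ge r\ge r_n$.

The size of $r_n$ is known in the usual cases. Suppose that the covering numbers of $\mathcal C$ satisfy, for some $0<\alpha<2$,
$$\sup_Q\log\mathcal N(\delta,\mathcal C,L_2(Q))=O(\delta^{-\alpha}).\tag2$$
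Theorem 2.1 of van der Vaart and Wellner (2011) gives $\varphi_n(r)=O(r^{1-\alpha/2}n^{-1/2}+r^{-\alpha}n^{-1})$. Hence $r_n=O(n^{-1/(2+\alpha)})$, uniformly in $P$. Condition (2) holds with $\alpha=2d/(d+1)$ for $\pm1$-valued classes of VC dimension $d\ge1$, and with $\alpha=1$ for stumps in a fixed number of variables (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.6.9).

**Theorem 1.1** *Assume B1 and B2. There is a curve $\vartheta^*:[0,\infty)\to L_2(P)$, determined by $P$, $\mathcal H$ and $\ell$, and there is a constant $C=C(A,\kappa)$, such that the following hold for every $T\ge1$.*

*(a) Every golden chain with cap $\varepsilon\le1$ satisfies*
$$\max_{m\varepsilon\le T}\|\bar\vartheta_m-\vartheta^*(m\varepsilon)\|\le Ce^{4\kappa T}\sqrt{T\varepsilon}.$$

*(b) Let $r\ge r_n$. With probability at least $1-2e^{-nr^2}$, simultaneously for all $\varepsilon\le1$, all sample and golden chains with cap $\varepsilon$, and all $m\le T/\varepsilon$,*
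$$\|\hat\vartheta_{m,n}-\bar\vartheta_m\|+\|\hat\vartheta_{m,n}-\vartheta^*(m\varepsilon)\|\le Ce^{4\kappa T}\big(Tr+\sqrt{T\varepsilon}\big).\tag3$$

*(c) For $b>0$, $f\in b\,\mathcal C$ and $t\ge0$,*
$$K(\vartheta^*(t))-K(f)\le\frac b{b+t}\,\big(K(0)-K(f)\big).$$

**Proof.** Put $L=Ae^{\kappa(T+1)}$. By (1), $L^{-1}\le\ell''\le L$ on $[-T-1,T+1]$. The constant $C$ may change from line to line.

*Step 1: paths.* A *path* is a function $F(t)=\int_0^t\dot F(s)\,ds$ whose velocity $\dot F$ is piecewise constant with values in $\mathcal C$. Thus $F(t)\in t\,\mathcal C$ and $|F(t)|\le t$. Its *defect* for $\mu$ is
$$\Lambda_\mu(F,t)=\int_0^t\sup_{g\in\mathcal C}\mu\big[\ell'(F(s))(\dot F(s)-g)\big]\,ds.$$
The integrand is non-negative, and vanishes when the direction is one of steepest descent.

Interpolate a chain for $\mu$ linearly, so that $F(m\varepsilon)=\vartheta_m$. The velocity $u_m=(\vartheta_{m+1}-\vartheta_m)/\varepsilon$ lies in $\mathcal C$. For $m\varepsilon\le T$ and $h\in\mathcal H$, convexity, rule (ii) and Taylor's formula give
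$$\varepsilon\mu[\ell'(\vartheta_m)u_m]\le\mu\ell(\vartheta_{m+1})-\mu\ell(\vartheta_m)\le\varepsilon\mu[\ell'(\vartheta_m)h]+(L/2+1)\varepsilon^2.$$
Along this link $\ell'$ changes by at most $L\varepsilon$, and $|u_m-h|\le2$. The integrand of the defect is therefore at most $(5L/2+1)\varepsilon$, and
$$\Lambda_\mu(F,T)\le4LT\varepsilon.\tag4$$

*Step 2: comparison of two paths.* Let $F,G$ be paths, let $\Delta=G-F$, and let $Q$ be any probability measure. Define three functions of time:
$$D=Q[\ell(G)-\ell(F)-\ell'(F)\Delta],\qquad N=(Q-P)[\ell'(F)\Delta],\qquad M=(Q-P)[\ell''(F)\dot F\Delta].$$
On $[0,T]$ we have $D\ge Q\Delta^2/(2L)$. Except at finitely many times,
$$\dot D=Q\big[(\ell'(G)-\ell'(F))\dot\Delta\big]+Q\big[(\ell'(G)-\ell'(F)-\ell''(F)\Delta)\dot F\big],$$
$$\dot N=(Q-P)[\ell'(F)\dot\Delta]+M.$$
By B2, pointwise,
$$\begin{aligned}|\ell'(G)-\ell'(F)-\ell''(F)\Delta|&=\Delta^2\Big|\int_0^1(1-s)\ell'''(F+s\Delta)\,ds\Big|\\&\le\kappa\big(\ell(G)-\ell(F)-\ell'(F)\Delta\big).\end{aligned}$$
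Since $|\dot F|\le1$, adding the two derivatives gives
$$\dot D+\dot N\le Q[\ell'(G)(\dot G-\dot F)]+P[\ell'(F)(\dot F-\dot G)]+\kappa(D+N)+M-\kappa N.$$
Both velocities belong to $\mathcal C$. The first two terms are thus bounded by the integrands of $\Lambda_Q(G,\cdot)$ and $\Lambda_P(F,\cdot)$. This is why the two paths need never select the same base function. As $D(0)=N(0)=0$, Gronwall's inequality yields
$$D(t)\le|N(t)|+e^{\kappa t}\Big(\Lambda_P(F,t)+\Lambda_Q(G,t)+\int_0^t\big(|M|+\kappa|N|\big)\,ds\Big).\tag5$$

*Step 3: proof of (a) and (c).* Take $Q=P$, so that $N=M=0$. By (4) and (5), interpolated golden chains with caps $\varepsilon$ and $\varepsilon'$ satisfy
$$\sup_{t\le T}\|F(t)-G(t)\|^2\le8L^2e^{\kappa T}T(\varepsilon+\varepsilon').\tag6$$
They therefore converge as the cap tends to zero, uniformly on bounded time intervals, to one curve $\vartheta^*$. Letting $\varepsilon'\to0$ proves (a), at intermediate times as well. The limit is 1-Lipschitz in $L_2(P)$, and $|\vartheta^*(t)|\le t$.

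Part (c) follows by the argument of Zhang and Yu (2005), in continuous time. Let $e(t)=K(F(t))-K(f)$. Since $(f-F(t))/(b+t)\in\mathcal C$, Step 1 and convexity give, for $t\le T$,
$$\dot e\le\frac{P[\ell'(F)(f-F)]}{b+t}+4L\varepsilon\le-\frac e{b+t}+4L\varepsilon.\tag7$$
Multiply by $b+t$, integrate, and let $\varepsilon\to0$. As $T$ is arbitrary, (c) follows.

*Step 4: the noise.* We use two standard facts.

First, let $\psi(x,y,\cdot)$ be 1-Lipschitz and vanish at 0. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12),
$$E\sup_g|(P_n-P)\psi(\cdot,g)|\le4E\sup_g\Big|\frac1n\sum_i\sigma_ig(X_i)\Big|.$$

Second, let $S$ be the supremum of $|(P_n-P)f|$ over a separable class with $|f|\le1$ and $\|f\|\le v$. Talagrand's inequality (see Bousquet, 2002) states that, for a universal $c_0$ and all $z>0$,
$$\Pr\big(S>c_0(ES+v\sqrt{z/n}+z/n)\big)\le e^{-z}.\tag8$$

We may assume $r\le1$, since otherwise (3) is trivial. Put $q=nr^2\ge1$. For a bounded function $\zeta(x,y)$, let
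$$S(\zeta)=\sup\{|(P_n-P)(\zeta g)|:\ g\in\mathcal C,\ \|g\|\le r\}.$$
This is a seminorm in $\zeta$. Rescaling $g$ shows that
$$|(P_n-P)(\zeta g)|\le S(\zeta)(1+\|g\|/r)\qquad\text{for all }g\in\mathcal C.\tag9$$
If $\zeta$ is non-random and $|\zeta|\le1$, then $ES(\zeta)\le4r^2$. Integrating (8) then gives $(ES(\zeta)^q)^{1/q}\le Cr^2$.

Fix one non-random interpolated golden chain $F$ with cap $r^2$, and put
$$Z=S(\ell'(0))+\int_0^TS\big(\ell''(F(s))\dot F(s)\big)\,ds.$$
Because $\ell'(F(t))=\ell'(0)+\int_0^t\ell''(F)\dot F\,ds$, we have $S(\ell'(F(t)))\le Z$ for all $t\le T$. Minkowski's inequality gives $(EZ^q)^{1/q}\le CLTr^2$. By Markov's inequality, with probability at least $1-e^{-q}$,
$$Z\le CLTr^2.\tag{10}$$

Next apply (8), with $z=q$, to $\{g^2:g\in\mathcal C,\ \|g\|\le c_1r\}$, where $c_1\ge1$. The expected supremum is at most $8c_1r^2$. With probability at least $1-e^{-q}$, the supremum is at most $c_0(9c_1+1)r^2$, which is at most $c_1^2r^2/2$ for a large universal $c_1$. Rescaling those $g$ whose norm exceeds $c_1r$, we obtain
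$$\|g\|^2\le2P_ng^2+c_1^2r^2\qquad\text{for all }g\in\mathcal C.\tag{11}$$

*Step 5: proof of (b).* Suppose that (10) and (11) hold. Let $G$ be any path, possibly depending on the data, and use Step 2 with $Q=P_n$. Fix $t_0\le T$ and put $\delta=\sup_{t\le t_0}\|\Delta(t)\|$. Since $\Delta(t)\in2T\mathcal C$, (9) and (10) give
$$\sup_{t\le t_0}|N(t)|+\int_0^{t_0}|M|\,ds\le2Z(2T+\delta/r)\le CLTr(Tr+\delta).$$
By (11), $\|\Delta(t)\|^2\le4LD(t)+4c_1^2T^2r^2$. We now insert (5), and use $\Lambda_P(F,T)\le4LTr^2$ and $L^2(1+\kappa T)e^{\kappa T}\le Ce^{4\kappa T}$. The result is
$$\delta^2\le Ce^{4\kappa T}\big(Tr(Tr+\delta)+\Lambda_{P_n}(G,t_0)\big).$$
Solve this quadratic inequality and replace $F$ by $\vartheta^*$ using (6). For every path $G$ and every $t_0\le T$,
$$\|G(t_0)-\vartheta^*(t_0)\|\le Ce^{4\kappa T}\big(Tr+\Lambda_{P_n}(G,t_0)^{1/2}\big).\tag{12}$$
Together with (4) and (a), this proves (3). □

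We call $\vartheta^*$ the *golden curve*. Inequality (12) is not tied to rules (i) and (ii): every algorithm with a small empirical defect follows the same curve.

**Corollary 1.2** *Assume B1 and B2. Suppose that some sequence minimizing $K$ over the span of $\mathcal H$ converges in probability to a finite function $\vartheta_\infty$. Then $\rho(\vartheta^*(t),\vartheta_\infty)\to0$ as $t\to\infty$. On the event of Theorem 1.1(b), for all $m\le T/\varepsilon$,*
$$\big|\rho(\hat\vartheta_{m,n},\vartheta_\infty)-\rho(\bar\vartheta_m,\vartheta_\infty)\big|\le Ce^{4\kappa T}\big(Tr+\sqrt{T\varepsilon}\big).$$
*If, moreover, (2) holds, $\varepsilon=1/n$, and $T_n=m_n/n\to\infty$ with $T_ne^{4\kappa T_n}=o(n^{1/4})$, then $\rho(\hat\vartheta_{m_n,n},\vartheta_\infty)\to0$ almost surely.*

**Proof.** Let $f_j$ be the minimizing sequence, let $t_j\to\infty$, and put $F_j=\vartheta^*(t_j)$. Both $F_j$ and $(F_j+f_j)/2$ are bounded limits of elements of the span, so their risks are at least the infimum. By (c), $K(F_j)$ tends to that infimum. Hence
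$$P\big[\ell(F_j)+\ell(f_j)-2\ell((F_j+f_j)/2)\big]\to0.$$
The integrand is non-negative. By (1), it is at least $a^2e^{-\kappa(R+a)}/(4A)$ where $|f_j|\le R$ and $|F_j-f_j|\ge a$. As the $f_j$ are tight, $F_j-f_j\to0$ in probability. This proves the first claim.

The second claim is the triangle inequality. For the third, use (3) with $r=n^{-1/4}$, which exceeds $r_n$ for large $n$, and apply the Borel–Cantelli lemma. □

The choice $m_n=\lfloor n\log\log n\rfloor$ thus serves for every distribution, loss and class covered by the last statement. If the golden curve reaches $\vartheta_\infty$ at a finite time $T$, then $\varepsilon=1/n$ and $m=\lfloor nT\rfloor$ give $\|\hat\vartheta_{m,n}-\vartheta_\infty\|=O_p(r_n)$. For convergence of the risk alone, the papers cited above allow longer runs when $\kappa>0$. Theorem 3.2 shows that, uniformly in $P$, the golden curve cannot be followed for that long.

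## 2 The reach of least squares

For the squared loss $\kappa=0$, and the exponential factor in (3) disappears. In the metric $\rho$ we can go further, because the population path slows down.

**Theorem 2.1** *Let $\ell(y,u)=(y-u)^2$ with $|y|\le1$. Let $\mathcal H$ satisfy B1, be $\pm1$-valued, and have VC dimension $d$. For every $T\ge1$ there is a random variable $U$ with $EU\le CT\sqrt{d/n}$ such that, almost surely,*
$$\rho^2(\hat\vartheta_{m,n},\bar\vartheta_m)+\rho^2(\hat\vartheta_{m,n},\vartheta^*(m\varepsilon))\le U+CT\varepsilon$$
*for all sample and golden chains with a common cap $\varepsilon\le1$ and all $m\le T/\varepsilon$. The constant $C$ is universal.*

**Proof.** Let $\bar{\mathcal C}$ be the closure of $\mathcal C$ in $L_2(P)$, and put $\eta=\min(T^{-1},n^{-1/2})$. Starting from $F_0=0$, let $F_{k+1}=F_k+\eta u_k$, where $u_k$ minimizes $K(F_k+\eta u)$ over $u\in\bar{\mathcal C}$. Let $F$ be the linear interpolation, with $F(k\eta)=F_k$.

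Each $u_k$ is a bounded $P$-a.e. limit of elements of $\mathcal C$. Almost surely, this convergence also holds at the sample points. Steps 1 and 2 above therefore apply to $F$, and give
$$\Lambda_P(F,T)\le CT\eta,\qquad\sup_{t\le T}\|F(t)-\vartheta^*(t)\|^2\le CT\eta.\tag{13}$$

Put $R_k=Y-F_k$ and $\gamma_k=\sup_{g\in\bar{\mathcal C}}P(R_kg)\ge0$. Optimality of $u_k$ means that $P(R_{k+1}u_k)=\gamma_{k+1}$. Consequently,
$$\gamma_k\ge P(R_ku_k)=\gamma_{k+1}+\eta\|u_k\|^2,\qquad\|R_k\|^2\ge\|R_{k+1}\|^2+2\eta\gamma_{k+1}.$$
Summation gives $\eta^2\sum_jj\|u_j\|^2\le\eta\sum_{k\ge1}\gamma_k\le1/2$. Thus $\int_0^Ts\|\dot F(s)\|^2ds\le1/2+\eta T\le3/2$, and by the Cauchy–Schwarz inequality
$$\int_0^Ts\|\dot F(s)\|\,ds\le T.\tag{14}$$
Also $\|Y-F(T)\|\le1$.

Let $S_0(\zeta)=\sup_{h\in\mathcal H}|(P_n-P)(\zeta h)|$. For non-random $\zeta$, the maximal inequality for VC classes with envelope $|\zeta|$ gives $ES_0(\zeta)\le C\|\zeta\|\sqrt{d/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). By (14),
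$$U_1=TS_0(Y-F(T))+\int_0^TsS_0(\dot F(s))\,ds$$
has mean at most $CT\sqrt{d/n}$.

Take any path $G$ and use Step 2 with $Q=P_n$. Now $D=P_n\Delta^2$. Since $\Delta(t)/(2t)$ is a limit of elements of $\mathcal C$ in the sense above,
$$|M(t)|\le4tS_0(\dot F(t)),\qquad|N(t)|\le4tS_0(Y-F(t))\le4U_1.$$
The last inequality uses $Y-F(t)=Y-F(T)+\int_t^T\dot F\,ds$. Hence (5) gives
$$P_n\Delta(t)^2\le8U_1+\Lambda_P(F,T)+\Lambda_{P_n}(G,t).$$

Finally, let $U_2=\sup_{g\in2T\mathcal C}|(P_n-P)\min(g^2,1)|$. By contraction, $EU_2\le CT\sqrt{d/n}$. We have $\rho^2(G(t),F(t))\le P_n\Delta(t)^2+U_2$. With (13), this yields
$$\rho^2(G(t),\vartheta^*(t))\le16U_1+2U_2+CT\eta+2\Lambda_{P_n}(G,t),\qquad t\le T.\tag{15}$$
The theorem follows from (4) and Theorem 1.1(a). □

Inequality (15) also covers the usual $L_2$ boosting with learning rate $\nu\in(0,1]$. There $h_m$ maximizes $P_n[(Y-\vartheta_m)h]$, the step is $a_m=\nu P_n[(Y-\vartheta_m)h_m]$, and time is the sum of the steps. A link adds at most $2a_m^2$ to the defect and lowers the empirical risk by at least $a_m^2/\nu$. The defect is therefore at most $2\nu$ throughout the run.

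As an example of the transfer of rates, suppose that $f=E(Y\mid X)\in b\,\bar{\mathcal C}$. In (7) we then have $P[\ell'(F)(f-F)]=-2e$, which gives $\|\vartheta^*(T)-f\|\le b/T$. Taking $\varepsilon=1/n$ and $m=\lfloor n^{7/6}\rfloor$ yields $\rho^2(\hat\vartheta_{m,n},f)=O_p(n^{-1/3})$.

## 3 The limits of the sample

We examine in turn the rate, the time and the cap. An *estimator* is any measurable rule that produces a function from the sample. Throughout, $Y=\pm1$.

**Theorem 3.1** *Let B1 and B2 hold, with $\ell(y,u)=W(yu)$ and $W'(0)<0$. Fix a law $P_X$ such that, for some $a_1,a_2,\alpha>0$ and all small $\delta$,*
$$a_1\delta^{-\alpha}\le\log\mathcal N(\delta,\mathcal C,L_2(P_X))\le a_2\delta^{-\alpha}.$$
*For every $T\ge1$ there is $c>0$ with the following property. For all large $n$ and every estimator $\tilde\vartheta$, some $P$ with marginal $P_X$ satisfies*
$$\Pr\big(\|\tilde\vartheta-\vartheta^*(T)\|\ge cn^{-1/(2+\alpha)}\big)\ge1/2.$$

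**Proof.** We pass from a global packing to a local one, as in Yang and Barron (1999). Choose $B$ with $a_2B^{-\alpha}\le a_1/2$. Take a maximal $\delta$-separated subset of $\mathcal C$, and a minimal cover of $\mathcal C$ by balls of radius $B\delta$. Some ball contains points $g_1,\dots,g_J$ of the subset with $\log J\ge a_1\delta^{-\alpha}/2$.

Let $L=Ae^{\kappa(T+1)}$, and fix $0<b\le\min\{1,(8LB)^{-2}\}$ so small that $W'<0$ on $[-b,b]$. The functions $f_j=b(g_j-g_1)/2$ lie in $b\,\mathcal C$, have norm at most $bB\delta$, and are $b\delta/2$-separated. Define $P_j$ by the marginal $P_X$ and
$$P_j(Y=1\mid X)=\frac{W'(-f_j)}{W'(f_j)+W'(-f_j)}.$$
Under $P_j$ we have $E(\ell'(f_j)\mid X)=0$. So for $|F|\le T$, the difference $K(F)-K(f_j)$ lies between $\|F-f_j\|^2/(2L)$ and $L\|F-f_j\|^2/2$. By Theorem 1.1(c), the golden curve of $P_j$ satisfies
$$\|\vartheta_j^*(T)-f_j\|\le L\sqrt b\,\|f_j\|\le b\delta/8.$$
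The points $\vartheta^*_j(T)$ are therefore $b\delta/4$-separated.

The conditional probability above is a Lipschitz function of $f_j$, equal to $1/2$ at zero. The Kullback–Leibler divergence from $P_j$ to the law with fair labels is thus $O(\delta^2)$. Take $\delta=c'n^{-1/(2+\alpha)}$, with $c'$ so small that $n$ times this divergence is at most $\frac14\log J$. For large $n$, Fano's inequality shows that every test among the $P_j$ errs with probability at least $1/2$ for some $j$. Applying this to the test that selects the $\vartheta_j^*(T)$ nearest to $\tilde\vartheta$ proves the claim with $c=bc'/8$. □

When (2) holds with the same $\alpha$, the sample chain with $\varepsilon\le1/n$ is thus a minimax rate optimal estimator of the golden curve on $[0,T]$. Stumps on the line with a continuous $P_X$ are an example, with $\alpha=1$. The lower entropy bound follows by packing the step functions with values $\pm1/(4k)$ on $k$ intervals of equal probability.

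Now let $\mathcal H$ be a $\pm1$-valued VC class and let $\varepsilon=1/n$. Uniformly in $P$, the $\rho$-distance between the sample chain and the golden curve tends to zero up to time $\frac1{20}\log n$ for the exponential and logistic losses, by Theorem 1.1. For the squared loss it does so up to any time $o(\sqrt n)$, by Theorem 2.1. Both orders are sharp.

**Theorem 3.2** *There is a $\pm1$-valued class $\mathcal H$, satisfying B1 and of VC dimension at most 5, with the following property. Suppose that either the loss is exponential or logistic and $T\ge1+\log(4n)$, or the loss is squared and $T\ge1000\sqrt n$. Then for every estimator $\tilde\vartheta$ some $P$ satisfies*
$$\Pr\big(\rho(\tilde\vartheta,\vartheta^*(T))\ge1/7\big)\ge3/8.$$

**Proof.** The sample space is the disjoint union of a point $x_0$, points $z_1,z_2,\dots$, and sets $B_1,B_2,\dots$ with $|B_k|=k$. Let $\mathcal H$ consist of the constant 1, the functions $h_x=2\cdot\mathbf 1_{\{x,z_k\}}-1$ for $x\in B_k$ and $k\ge1$, and their negatives. No member splits six points evenly, so the VC dimension is at most 5.

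Put $p=1/(4n)$. In each case we construct laws $P^{(0)}$ and $P^{(1)}\ge(1-p)P^{(0)}$ whose golden curves at time $T$ differ by at least $1/2$ on a set of $P^{(0)}$-probability at least $1/2$. This suffices. The two points are then at distance at least $8^{-1/2}$ in the metric $\rho$ of $P^{(0)}$, and the metric of $P^{(1)}$ is at least $\sqrt{3/4}$ times that metric. No function is therefore within $1/7$ of both, in their respective metrics. The laws of the two samples differ by at most $np=1/4$ in total variation, so the two error probabilities sum to at least $3/4$.

For the exponential and logistic losses, take $X=x_0$. Let $Y=-1$ have probability 0 under $P^{(0)}$ and $p$ under $P^{(1)}$. The golden curves are $t$ and $\min(t,t_p)$, where the risk minimizer $t_p$ is at most $\log(4n)$. They differ by at least 1 at time $T$.

For the squared loss, take $k=\lceil12\sqrt n\rceil$, so that $T\ge64k$. Let $P^{(0)}$ put mass $1/2$ at $(x_0,-1)$ and spread mass $1/2$ uniformly over $B_k\times\{1\}$. Let $P^{(1)}$ be $(1-p)P^{(0)}$ plus mass $p$ at $(z_k,1)$. Permutations of $B_k$ carry golden chains to golden chains. By Theorem 1.1(a), each golden curve is therefore constant on $B_k$. For $F=\vartheta^*(T)$, let $\Gamma$ be this constant minus $F(x_0)$.

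Under $P^{(0)}$, the label equals $k-1+\sum_{x\in B_k}h_x$, which lies in $2k\,\mathcal C$. Theorem 1.1(c) gives $K(F)\le2k/T\le1/32$. Each of the two values of $F$ is then within $1/4$ of its label, so $\Gamma\ge3/2$.

Every $G$ in the span of $\mathcal H$ satisfies
$$G(z_k)-G(x_0)=\sum_{x\in B_k}\big(G(x)-G(x_0)\big).$$
Under $P^{(1)}$ this identity passes to the limit $F$. Moreover $K(F)\le K(0)=1$, which forces $|F(z_k)|\le1+2\sqrt n$ and $|F(x_0)|\le3$. Hence $|\Gamma|\le6\sqrt n/k\le1/2$. The two curves thus differ by at least $1/2$ either at $x_0$ or on $B_k$. □

It remains to justify the cap and the term $\sqrt\varepsilon$ in (3). The value $\varepsilon=\infty$ stands for unrestricted line search.

**Theorem 3.3** *Take the squared loss, $0<\varepsilon\le\infty$ and $a=\min(\varepsilon,1/2)$. There are a finite $\pm1$-valued class $\mathcal H$ and an index $m\le1/(2a)$, both depending only on $\varepsilon$, with the following property. For every $n$ and every estimator $\tilde\vartheta$, there is a $P$ whose exact golden chain is unique up to step $m$ and for which*
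$$\Pr\big(\|\tilde\vartheta-\bar\vartheta_m\|\ge\sqrt a/4\big)\ge3/8.$$

**Proof.** Put $k=\lfloor1/a\rfloor$ and $m=\lfloor k/2\rfloor$. Let $X$ be uniform on $\{-1,1\}^k$, and let $\mathcal H$ consist of the coordinates $h_1,\dots,h_k$ and their negatives. Take $E(Y\mid X)=\sum_ia_ih_i$ with $a\ge a_1>\dots>a_k>0$. Each exact step fits the largest remaining coefficient completely, so $\bar\vartheta_m=\sum_{i\le m}a_ih_i$.

Reversing the order of the coefficients gives a second law, whose first $m$ steps use a disjoint set of coordinates. Let all $a_i$ tend to $a$. The total variation distance between the laws of the two samples tends to zero. The distance between the two values of $\bar\vartheta_m$ tends to $a\sqrt{2m}$. This exceeds $\sqrt{a/3}>\sqrt a/2$, because $2m\ge(k+1)/3>1/(3a)$. The two-point argument of the previous proof completes this one. □
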